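# Goh conditions for the Mayer problem with delays, and a generic bang-bang principle for systems with short memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control of retarded functional differential equations with $C^2$ dependence on the state, an arbitrary compact control set and $C^1$ endpoint constraints. We show that the maximum principle holds with an adjoint arc satisfying, besides the Goh condition, one further identity for each discrete delay $\tau$. This identity couples the instants $t$ and $t-\tau$. It is nontrivial even for a scalar control, and the (relaxed) control need only be measurable.

Two consequences follow for systems whose memory is short relative to their Lipschitz constant. First, fix finitely many delays, commensurate or not, a smooth initial history and a control polytope. For a generic smooth time-dependent affine system of dimension at least two, a control that steers to the boundary of the reachable set has no singular arc longer than the least delay. Second, for a Baire-generic functional system, which has infinitely many delays, and for every Lipschitz history, ordinary controls reach every point that relaxed controls reach. The reachable set is then closed without any convexity assumption, and trajectories ending on its boundary have extreme velocities almost everywhere.

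**Key words.** Optimal control, time delay, second order necessary conditions, singular arcs, bang-bang principle, genericity.

**AMS Mathematics Subject Classification.** Primary 49K15. Secondary 34K35, 49J30.

## 1. Introduction

Fix $T,r>0$ and a compact set $U\subset\mathbb R^m$. Let $\mathcal C=C([-r,0];\mathbb R^n)$ and write $x_t(\theta)=x(t+\theta)$. The subject of this paper is the Mayer problem

$$\min\{\varphi(x(T)) : x(\cdot)\text{ solves (1.2)},\ x(T)\in K\} \tag{1.1}$$

for the retarded control system

$$x'(t)=f(t,x_t,u(t)),\quad u(t)\in U\ \text{ for a.e. } t\in[0,T],\qquad x_0=\phi_0\in\mathcal C. \tag{1.2}$$

The basic example is the affine system with delays $0=\tau_0<\tau_1<\dots<\tau_k\le r$,

$$x'(t)=g(t,X(t))+G(t,X(t))u(t),\qquad X(t)=(x(t-\tau_0),\dots,x(t-\tau_k)). \tag{1.3}$$

We write $\partial_j$ for the derivative with respect to the argument $x(t-\tau_j)$, and $[t]$ for evaluation along a given process $(\bar x,\bar u)$. When $U$ is a convex polytope, $P_u$ is the direction space of the smallest face containing $u$, and

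$$S=\{t\in[0,T]:\bar u(t)\text{ is not a vertex of }U\}$$

is the singular set. The maximum principle provides an adjoint arc $p(\cdot)$ orthogonal to $G[t]P_{\bar u(t)}$, so it does not locate $\bar u(t)$ within its face.

For ordinary differential equations the next piece of information is the Goh condition [13],

$$\langle p(t),\,\partial_0(Gv)[t]\,G[t]v'-\partial_0(Gv')[t]\,G[t]v\rangle=0\qquad\forall\,v,v'\in P_{\bar u(t)}. \tag{1.4}$$

Frankowska and Tonon [12] established it almost everywhere for free endpoint problems and merely integrable controls, which may lie on the boundary of the polytope. With an endpoint constraint they assumed calmness and, in the normal case, obtained it on smaller subspaces.

Condition (1.4) is skew-symmetric, hence void on the edges of $U$. Singular arcs on edges, and sliding regimes between two control values, can indeed be optimal and survive small perturbations of the equation; see [7].

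With delays the skew-symmetry is lost. We prove that, for the same adjoint arc, for $j=1,\dots,k$ and a.e. $t\in[\tau_j,T]$,

$$\langle p(t),\,\partial_j(Gv)[t]\,G[t-\tau_j]v'\rangle=0\qquad\forall\,v\in P_{\bar u(t)},\ v'\in P_{\bar u(t-\tau_j)}. \tag{1.5}$$

The mechanism is as follows. Place two short variations of the control at $t-\tau_j$ and at $t$. The later one feels the earlier one through the delay, but not conversely. Their interaction dominates the second variation, and its sign can be chosen freely.

As an example, consider

$$\min\int_0^T\big(x(t)^2+c\,u(t)x(t-\tau)\big)dt,\qquad x'=u,\quad |u|\le1,\quad \phi_0=0 .$$

The control $u=0$ is optimal when $c=0$ or $T\le\tau$. Here (1.5) reads $c=0$. Thus, however small $c\neq0$ is, every optimal control satisfies $|u(t)|=1$ or $|u(t-\tau)|=1$ for a.e. $t\in[\tau,T]$.

Theorem 3.1 proves these identities for the general system (1.2), with $f$ of class $C^2$ in the state, any compact $U$, a measurable relaxed control and $C^1$ endpoint data. It uses a single multiplier and requires neither calmness nor normality. We then derive two structural results, in which the *short memory* condition (2.2) serves only to prevent $p(\cdot)$ from vanishing.

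* **Finitely many delays** (Theorem 4.1). Fix $n\ge2$, the delays, a polytope and a smooth history. For a generic smooth time-dependent system (1.3) with short memory, every control steering to the boundary of the reachable set satisfies $|S\cap(S+\tau_j)|=0$ for $j=1,\dots,k$. In particular, none of its singular arcs is longer than $\tau_1$.
* **General memory** (Theorem 5.1). For a generic system (1.2) with short memory and every Lipschitz history, the reachable set equals the relaxed one. Hence every feasible problem (1.1) with $\varphi$ lower semicontinuous and $K$ closed has a solution, without convexity. Trajectories ending on the boundary of the reachable set have extreme velocities.

Genericity in the second result refers to the whole space of functional equations, as in [16]. A generic element of that space has delays accumulating at zero. For Bolza problems with a free endpoint, the conclusions about optimal controls hold with no restriction on the memory (Remark 5.3).

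The maximum principle for retarded systems goes back at least to the 1960s; see [3, 5, 24]. Conditions for singular controls with delays, of Kelley, multipoint and equality type, are studied in [23, 17, 18]. For one delay and a piecewise smooth control interior to $U$, identity (1.5) can be obtained by applying Goh's condition to Guinn's reduction [14], and we claim no novelty in that case. That reduction is unavailable for incommensurate or distributed delays.

The use of Lebesgue points follows [12]. The passage from second variations to a single multiplier is in the spirit of [1, 2]. Oscillating variations have also been used to prove bang-bang properties for elliptic equations [19].

Generic singular trajectories of ordinary affine systems were described in [8, 9]. Closedness of reachable sets without convexity is classical for systems linear in the state [20], including retarded ones [4]. The generic existence and bang-bang theorems of [25, 10] perturb the cost of a given problem by time-dependent terms. In Theorem 5.1 the perturbations can be taken autonomous and $C^\infty$-small, and one residual set serves all costs, targets and Lipschitz histories. We know of no earlier version of Theorem 4.1 or Theorem 5.1.

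Section 2 collects notation and preliminary facts. Section 3 contains the second order conditions, Section 4 treats finitely many delays, and Section 5 proves the bang-bang principle.

## 2. Preliminaries

We denote by $|E|$ the Lebesgue measure of $E\subset\mathbb R$, and by $A^*$ the transpose of a matrix $A$.

Let $\mathcal X$ be the Banach space of maps $f:[0,T]\times\mathcal C\times U\to\mathbb R^n$ that are twice Fréchet differentiable in the second variable, with $f$, $Df$, $D^2f$ bounded and norm continuous in all variables. Boundedness on bounded sets suffices for statements about one process, since $\phi$ may be composed with a smooth truncation of $\mathbb R^n$.

By the Riesz theorem there are matrix valued measures $\Lambda(t,\phi,u)$ on $[0,r]$ with

$$Df(t,\phi,u)\psi=\int_{[0,r]}\Lambda(t,\phi,u)(d\theta)\,\psi(-\theta).$$

Their atoms are denoted by

$$A_\tau(t,\phi,u):=\Lambda(t,\phi,u)(\{\tau\}).$$

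For (1.3) we have $A_{\tau_j}=\partial_j(g+Gu)$. If $\mathcal K\subset\mathcal C$ is compact, the corresponding measures form a norm compact, hence separable, set. Therefore

$$A_\tau\equiv0\ \text{ on }[0,T]\times\mathcal K\times U\ \text{ for all but countably many }\tau. \tag{2.1}$$

Let $L(f)$ be the supremum of the total variations of the measures $\Lambda(t,\phi,u)$. We say that $f$ has *short memory* if

$$8\,r\,L(f)<1. \tag{2.2}$$

This is an open condition on $f$.

For a signed measure $w$ on $U$, put $f(t,\phi,w)=\int f(t,\phi,u)\,w(du)$, and likewise for $Df$, $D^2f$, $\Lambda$, $A_\tau$. A *relaxed control* is a measurable family $\mu=(\mu_t)$ of probability measures on $U$. Its trajectory solves $x'=f(t,x_t,\mu_t)$, $x_0=\phi_0$. Ordinary controls correspond to Dirac masses.

Let $\mathcal R$ and $\mathcal R^{\rm rel}$ be the sets of endpoints $x(T)$ of ordinary and of relaxed trajectories. The set $\mathcal R^{\rm rel}$ is compact, by the weak\* compactness of relaxed controls [24].

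Fix a relaxed process $(\bar x,\bar\mu)$ and write $f[t,w]=f(t,\bar x_t,w)$, with similar abbreviations for the other maps. Let $\mathcal R_\delta$ be the set of endpoints of ordinary trajectories with $\|x-\bar x\|_\infty<\delta$. We call $(\bar x,\bar\mu)$ a *boundary process* if $\bar x(T)\notin\operatorname{Int}\mathcal R_\delta$ for some $\delta>0$.

This is the case when $\bar x(T)\in\partial\mathcal R$. It is also the case for a strong local minimizer of (1.1), with arbitrary $\varphi$ and $K$, unless $\bar x(T)$ is a local minimizer of $\varphi$ on $K$.

**Lemma 2.1.** *For every $p_T\in\mathbb R^n$, the equation*

$$p(s)=p_T+\int_s^T\Lambda[t,\bar\mu_t]([0,t-s])^*\,p(t)\,dt \tag{2.3}$$

*has a unique bounded solution $p(s)=Y(s)^*p_T$, called an adjoint arc. The matrix function $Y$ is continuous. If $q\in L^1$ and $y'=Df[t,\bar\mu_t]y_t+q(t)$, $y_0=0$, then*

$$y(T)=\int_0^TY(t)q(t)\,dt. \tag{2.4}$$

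*If $f$ has short memory and $p_T\ne0$, then $p$ vanishes nowhere.*

*Proof.* Equation (2.3) is a Volterra equation with bounded kernel. By (2.1), for each $s$ the measure $\Lambda[t,\bar\mu_t]$ has an atom at $t-s$ for only countably many $t$. Continuity follows by dominated convergence.

By Fubini's theorem,

$$Df[t,\bar\mu_t]y_t=\int_0^t\Lambda[t,\bar\mu_t]([0,t-s])\,y'(s)\,ds .$$

Multiplying (2.3) by $y'(s)$ and integrating over $[0,T]$ therefore gives (2.4).

The last claim is of the type proved in [11]. Put $M(s)=\max_{[s,s+r]\cap[0,T]}\|p\|$. For $s\le s'\le\min(s+r,T)$, equation (2.3) gives

$$\|p(s)-p(s')\|\le2rL(f)\max_{[s,s+2r]\cap[0,T]}\|p\|.$$

We show that $M(s)<2\|p(s)\|$ for all $s$. This holds at $T$. If it fails somewhere, let $s$ be the largest point where it fails. Then $M(s)=2\|p(s)\|>0$, and the maximum displayed above is at most $2M(s)$. Hence

$$M(s)\le\|p(s)\|+4rL(f)M(s)<M(s),$$

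a contradiction. □

For the system (1.3), equation (2.3) takes the familiar form

$$-p'(t)=\sum_{j:\ t+\tau_j\le T}\partial_j(g+G\bar u)[t+\tau_j]^*\,p(t+\tau_j). \tag{2.5}$$

Let $w=(w_t)$ be a bounded measurable family of signed measures, and put $\|w\|_1=\int_0^T|w_t|(U)\,dt$. Let $y^w$ solve $y'=Df[t,\bar\mu_t]y_t+f[t,w_t]$, $y_0=0$. Define $E'(w)=y^w(T)$ and

$$E''(w,w')=\int_0^TY(t)\Big(Df[t,w_t]y^{w'}_t+Df[t,w'_t]y^w_t+D^2f[t,\bar\mu_t](y^w_t,y^{w'}_t)\Big)dt .$$

Gronwall's lemma gives $\|y^w\|_\infty\le C\|w\|_1$, and so $\|E''(w,w')\|\le C\|w\|_1\|w'\|_1$.

If $\bar\mu+w$ is a relaxed control with trajectory $x$, the same lemma gives $\|x-\bar x-y^w\|_\infty\le C\|w\|_1^2$. Taylor's formula and (2.4) then yield

$$x(T)=\bar x(T)+E'(w)+\tfrac12E''(w,w)+o(\|w\|_1^2). \tag{2.6}$$

We shall also use Grothendieck's theorem [21]. It states that for every bounded bilinear form $B$ on $C(Q)$, with $Q$ compact, there is a finite positive measure $\pi$ on $Q$ such that $|B(\psi,\psi)|\le\int\psi^2d\pi$. Taking for $Q$ the union of $n$ copies of $[-r,0]$, we obtain

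$$B(\psi_i,\psi_i)\to0\ \text{ whenever }\psi_i\in\mathcal C\text{ are uniformly bounded and tend to }0\text{ pointwise}. \tag{2.7}$$

## 3. Second order conditions for systems with memory

Denote by $\mathcal P_t$ the space of signed measures of total mass zero carried by $\operatorname{supp}\bar\mu_t$.

**Theorem 3.1.** *Let $f\in\mathcal X$, let $(\bar x,\bar\mu)$ be a relaxed process, let $\Phi\in C^1(\mathbb R^n;\mathbb R^d)$, and let $\mathcal N\subset\mathbb R^d$ be a closed convex cone. Assume that, for some $\delta>0$,*

$$\Phi(\bar x(T))\notin\operatorname{Int}\big(\Phi(\mathcal R_\delta)+\mathcal N\big).$$

*Then there is $\lambda\neq0$, nonnegative on $\mathcal N$, such that the adjoint arc with $-p(T)=\Phi'(\bar x(T))^*\lambda$ satisfies, for a.e. $t\in[0,T]$,*

$$\operatorname{supp}\bar\mu_t\subset\operatorname*{argmax}_{u\in U}\,\langle p(t),f[t,u]\rangle, \tag{3.1}$$

$$\langle p(t),\,A_0[t,w]f[t,w']-A_0[t,w']f[t,w]\rangle=0\qquad\forall\,w,w'\in\mathcal P_t, \tag{3.2}$$

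*and, for every $\tau\in(0,r]$ with $\tau<t$,*

$$\langle p(t),\,A_\tau[t,w]\,f[t-\tau,w']\rangle=0\qquad\forall\,w\in\mathcal P_t,\ w'\in\mathcal P_{t-\tau}. \tag{3.3}$$

*In particular, every boundary process has an adjoint arc with $p(T)\ne0$ that satisfies (3.1)–(3.3).*

The proof rests on the following variations. Let $\mathcal W$ be the vector space of families $w_t=\alpha(t,\cdot)\bar\mu_t$, with $\alpha$ bounded and Borel and $\int\alpha(t,\cdot)\,d\bar\mu_t=0$. If $w\in\mathcal W$, then $\bar\mu\pm\kappa w$ is a relaxed control for small $\kappa>0$.

The map $t\mapsto(f[t,w_t],Df[t,w_t])$ takes values in a separable space and is Bochner integrable. Almost every $t$ is thus a Lebesgue point of this map in norm. We call such $t$ a Lebesgue point of $w$.

Let $w,w'\in\mathcal W$, $\tau\in[0,r]$ and $\tau<t<T$. Suppose that $t$ is a Lebesgue point of $w$ and that $t-\tau$ is one of $w'$. The associated *Goh vector* is

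$$\xi=\begin{cases}Y(t)A_\tau[t,w_t]\,f[t-\tau,w'_{t-\tau}]&\text{if }\tau>0,\\[2pt] Y(t)\big(A_0[t,w_t]f[t,w'_t]-A_0[t,w'_t]f[t,w_t]\big)&\text{if }\tau=0.\end{cases}$$

Every real multiple of a Goh vector is a Goh vector.

**Lemma 3.2.** *For every Goh vector $\xi$ there are $z^\varepsilon\in\mathcal W$ with $E'(z^\varepsilon)=0$ such that, as $\varepsilon\to0+$,*

$$\tfrac12E''(z^\varepsilon,z^\varepsilon)\to\xi,\qquad E''(z^\varepsilon,\hat w)\to0\quad\text{for every }\hat w\in\mathcal W .$$

*Proof.* Choose smooth real functions $\beta_1,\beta_2$ supported in $[0,1]$ with $\int\beta_1'\beta_2=1$. Set

$$z^\varepsilon_s=\frac1\varepsilon\,\beta_1'\Big(\frac{s-t}\varepsilon\Big)w_s+\frac1\varepsilon\,\beta_2'\Big(\frac{s-t+\tau}\varepsilon\Big)w'_s .$$

Then $\|z^\varepsilon\|_1$ is bounded. Put $a=f[t,w_t]$, $a'=f[t-\tau,w'_{t-\tau}]$ and

$$\zeta^\varepsilon(s)=\beta_1\Big(\frac{s-t}\varepsilon\Big)a+\beta_2\Big(\frac{s-t+\tau}\varepsilon\Big)a' .$$

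The functions $\zeta^\varepsilon$ are uniformly bounded and tend to zero at every point. Dominated convergence, used first in $\theta$ and then in $s$, gives $\int_0^T\|Df[s,\bar\mu_s]\zeta^\varepsilon_s\|ds\to0$. The Lebesgue point property gives

$$\int_0^sf[\sigma,z^\varepsilon_\sigma]\,d\sigma=\zeta^\varepsilon(s)+o(1)\quad\text{uniformly in }s.$$

By Gronwall's lemma,

$$\|y^{z^\varepsilon}-\zeta^\varepsilon\|_\infty\to0. \tag{3.4}$$

In particular $E'(z^\varepsilon)\to0$.

Consider $E''(z^\varepsilon,\hat w)$. Its first term tends to zero, because $Y$ and $s\mapsto y^{\hat w}_s$ are continuous and $\int\beta_1'=\int\beta_2'=0$. The other two terms tend to zero by (3.4) and dominated convergence.

Next consider $\frac12E''(z^\varepsilon,z^\varepsilon)$. By (3.4) we may replace $y^{z^\varepsilon}$ by $\zeta^\varepsilon$. The term containing $D^2f$ tends to zero, by (2.7) for each fixed $s$ and dominated convergence in $s$. What remains is $\int Y(s)Df[s,z^\varepsilon_s]\zeta^\varepsilon_s\,ds$.

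The first summand of $z^\varepsilon$ contributes

$$Y(t)\int_0^1\beta_1'(\sigma)\int_{[0,r]}\Lambda[t,w_t](d\theta)\,\zeta^\varepsilon(t+\varepsilon\sigma-\theta)\,d\sigma+o(1).$$

For fixed $\sigma$ and $\theta$,

$$\zeta^\varepsilon(t+\varepsilon\sigma-\theta)\to\mathbf 1_{\{\theta=0\}}\beta_1(\sigma)a+\mathbf 1_{\{\theta=\tau\}}\beta_2(\sigma)a' .$$

Since $\int\beta_1'\beta_1=0$, this contribution converges to $Y(t)A_\tau[t,w_t]a'$.

For the second summand we use

$$\zeta^\varepsilon(t-\tau+\varepsilon\sigma-\theta)\to\mathbf 1_{\{\theta=\tau=0\}}\beta_1(\sigma)a+\mathbf 1_{\{\theta=0\}}\beta_2(\sigma)a' .$$

Since $\int\beta_2'\beta_2=0$ and $\int\beta_2'\beta_1=-1$, its contribution converges to $0$ if $\tau>0$, and to $-Y(t)A_0[t,w'_t]a$ if $\tau=0$. The total limit is $\xi$.

Finally, choose a finite dimensional subspace of $\mathcal W$ that $E'$ maps isomorphically onto $E'(\mathcal W)$. Subtract from $z^\varepsilon$ the element of this subspace with the same image under $E'$. That element tends to zero, so the limits are unchanged, and now $E'(z^\varepsilon)=0$. □

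*Proof of Theorem 3.1.* Let $\mathcal V$ be the convex cone generated by the Goh vectors and by the vectors $E'(\mu-\bar\mu)$, where $\mu$ is a relaxed control. Write $\Phi'=\Phi'(\bar x(T))$. We claim that $\Phi'\mathcal V+\mathcal N\neq\mathbb R^d$.

Suppose the contrary. Choose $e_i\in\mathcal V$ and $\nu_i\in\mathcal N$, for $i=0,\dots,d$, such that the points $\Phi'e_i+\nu_i$ are the vertices of a simplex with $0$ in its interior. Write

$$e_i=c_iE'(\mu^i-\bar\mu)+\xi_i,$$

where $c_i\ge0$ and $\xi_i$ is a finite sum of Goh vectors.

Let $\eta>0$. Apply Lemma 3.2 to these Goh vectors one after another, each time with $\varepsilon$ so small that the interactions with the variations already chosen are negligible. Adding the variations that belong to $\xi_i$, we obtain $w^i\in\mathcal W$ with

$$E'(w^i)=0,\qquad\|\tfrac12E''(w^i,w^i)-\xi_i\|<\eta,\qquad\|E''(w^i,w^j)\|<\eta\quad(i\ne j).$$

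For $\sigma$ in the standard simplex and small $\kappa>0$, the formula

$$\mu^\sigma=\Big(1-\kappa\sum_i\sigma_ic_i\Big)\Big(\bar\mu+\sum_i\sqrt{\kappa\sigma_i}\,w^i\Big)+\kappa\sum_i\sigma_ic_i\mu^i$$

defines a relaxed control. By (2.6), its endpoint is

$$\bar x(T)+\kappa\sum_i\sigma_ie_i+O(\eta\kappa)+o(\kappa),$$

uniformly in $\sigma$. The constant in $O(\eta\kappa)$ depends only on $d$.

We now pass to ordinary controls. Partition $U$ into finitely many Borel sets $U_l$ of small diameter, and pick $u_l\in U_l$. Partition $[0,T]$ into short intervals. On each such interval $I$, use $u_1,u_2,\dots$ in turn, for the durations $\int_I\mu^\sigma_t(U_l)\,dt$.

The switching times, and hence the resulting trajectories $x^\sigma$, depend continuously on $\sigma$. All trajectory segments lie in one compact subset of $\mathcal C$, over which $f$ is uniformly continuous. By Gronwall's lemma, for fine partitions $x^\sigma$ is within $\eta\kappa$ of the trajectory of $\mu^\sigma$, for every $\sigma$.

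Thus, if $\eta$ and then $\kappa$ are small, $x^\sigma(T)\in\mathcal R_\delta$, and the continuous map

$$\sigma\mapsto\frac{\Phi(x^\sigma(T))-\Phi(\bar x(T))}\kappa+\sum_i\sigma_i\nu_i$$

is uniformly close to $\sigma\mapsto\sum_i\sigma_i(\Phi'e_i+\nu_i)$. By Brouwer's theorem its image contains a neighborhood of $0$. This contradicts the hypothesis and proves the claim.

There is therefore $\lambda\ne0$ that is nonnegative on $\Phi'\mathcal V+\mathcal N$. For $p(T)=-\Phi'^*\lambda$ we have $\langle p(T),e\rangle\le0$ on $\mathcal V$. With (2.4) this gives

$$\int_0^T\langle p(t),f[t,\mu_t-\bar\mu_t]\rangle\,dt\le0$$

for every relaxed control $\mu$, and (3.1) follows.

Moreover, $p(T)$ is orthogonal to every Goh vector. Take $w$ and $w'$ of the form $(\psi-\int\psi\,d\bar\mu_t)\bar\mu_t$, with $\psi$ in a countable dense subspace over $\mathbb Q$ of $C(U)$. By (2.1), only countably many $\tau$ matter. So (3.2) and (3.3) hold for all these measures outside one null set of times.

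These measures are weak\* dense in $\mathcal P_t$, because a continuous function annihilated by all of them is constant on $\operatorname{supp}\bar\mu_t$. Both identities are weak\* continuous in each argument, so they hold as stated.

For a boundary process, take $\Phi=\mathrm{id}$ and $\mathcal N=\{0\}$. □

**Corollary 3.3.** *Let $K=\{x:\varphi_i(x)\le0\ (1\le i\le l),\ \varphi_i(x)=0\ (l<i\le d)\}$, where $\varphi$ and the $\varphi_i$ are $C^1$. Let $(\bar x,\bar\mu)$ be a strong local minimizer of (1.1) or of its relaxation. Then (3.1)–(3.3) hold with*

$$-p(T)=\lambda_0\nabla\varphi(\bar x(T))+\sum_{i=1}^d\lambda_i\nabla\varphi_i(\bar x(T)),$$

*where $\lambda\neq0$, $\lambda_0,\dots,\lambda_l\ge0$ and $\lambda_i\varphi_i(\bar x(T))=0$ for $i\ge1$.*

*Proof.* Decreasing $\delta$, we may discard the inactive constraints. Take $\Phi=(\varphi,\varphi_1,\dots,\varphi_d)$ and $\mathcal N=\mathbb R_+^{l+1}\times\{0\}$. If $\Phi(\bar x(T))$ were interior to $\Phi(\mathcal R_\delta)+\mathcal N$, some point of $\mathcal R_\delta\cap K$ would have a smaller cost. □

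**Remark 3.4.** Consider (1.3) with a convex polytope $U$ and an ordinary control $\bar u$. Choose measurably a probability $\bar\mu_t$ with barycenter $\bar u(t)$ that charges every vertex of the smallest face containing $\bar u(t)$. The trajectory and the adjoint equation do not change, and the first moments of the elements of $\mathcal P_t$ fill $P_{\bar u(t)}$. Thus (3.2) and (3.3) become (1.4) and (1.5).

Optimal controls of affine systems converge weakly when the delay tends to zero, under suitable assumptions [6]. The next result shows that the convergence need not be strong.

**Corollary 3.5.** *Consider (1.3) with $U=[-1,1]$, one delay $\tau$, data with bounded continuous derivatives up to order two, $K=\mathbb R^n$ and $\varphi\in C^1$. Let $u_\tau$ be optimal. Assume that for $\tau=0$ the optimal control $\bar u$ is unique, and let $p$ be its adjoint arc with $-p(T)=\nabla\varphi(\bar x(T))$. If $\langle p(t),\partial_1G[t]\,G[t]\rangle\neq0$ on a compact interval $I\subset(0,T]$, then*

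$$\liminf_{\tau\to0+}\int_I|u_\tau-\bar u|\,dt\ \ge\ \frac12\int_I(1-|\bar u|)\,dt .$$

*Proof.* Equations (1.3) and (2.5) are affine in the control. So weak\* convergence of controls along a sequence $\tau\to0$ implies uniform convergence of trajectories and adjoint arcs. Every cluster point of $u_\tau$ is therefore optimal for $\tau=0$, and equals $\bar u$.

It follows that for small $\tau$ the left-hand side of (1.5), with $v=v'=1$, has no zero in $I$. Let $\chi_\tau$ be the indicator function of $\{|u_\tau|<1\}$. Then $\chi_\tau(t)+\chi_\tau(t-\tau)\le1$ a.e. in $I$, so every weak\* cluster point of $\chi_\tau$ is at most $1/2$ on $I$. It remains to integrate the inequality $|u_\tau-\bar u|\ge(1-\chi_\tau)(1-|\bar u|)$. □

## 4. Generic systems with finitely many delays

In this section we fix $n\ge2$, a compact convex polytope $U$, the delays $\tau_1,\dots,\tau_k$ and a history $\phi_0$ of class $C^\infty$. Let $\mathcal Z$ be the Fréchet space of pairs $(g,G)$ that are smooth on $[0,T]\times\mathbb R^{n(k+1)}$ and bounded with all their derivatives. An *extremal* is a triple $(x,u,p)$ satisfying (1.3), (2.5) and

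$$u(t)\in M(t):=\operatorname*{argmax}_{v\in U}\,\langle p(t),G[t]v\rangle\quad\text{a.e.}$$

**Theorem 4.1.** *There is a residual subset of $\mathcal Z$ whose elements have the following property. Let $(\bar x,\bar u,p)$ be an extremal that satisfies (1.4) and (1.5), with $p$ nowhere zero. Then $\dim P_{\bar u(t)}\le1$ a.e., and*

$$|S\cap(S+\tau_j)|=0\qquad\text{for }j=1,\dots,k. \tag{4.1}$$

*If in addition the system has short memory, these conclusions hold for every boundary process.*

The usual transversality argument does not apply directly. For incommensurate delays, each differentiation of (1.5) brings in the unknowns at new instants, so the number of unknowns keeps growing. We shall truncate to a large finite set of instants, in which the surplus equations outnumber the unknowns coming from outside.

The following lemma then applies. It is a version for measurable inputs of the structure algorithm of Hirschorn and Singh [15, 22].

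**Lemma 4.2.** *Let $O\subset\mathbb R\times\mathbb R^d\times\mathbb R^e$ be open, with coordinates $(s,z,\omega)$. Let $F_0,\dots,F_q:O\to\mathbb R^d$ and $h_1,\dots,h_{q+1}:O\to\mathbb R$ be smooth, with the gradients $\partial_\omega h_i$ linearly independent at every point. Put $\nu=(q+1)d$. Then there is a $\sigma$-compact null set $Z\subset\mathbb R\times\mathbb R^{e(\nu+1)}$ with the following property.*

*Let $\omega(\cdot)$ be smooth and $z(\cdot)$ Lipschitz on an interval. Suppose that, for $s$ in a measurable set $E$, the point $(s,z(s),\omega(s))$ lies in $O$, and that at this point*

$$h_1=\dots=h_{q+1}=0,\qquad z'(s)\in F_0+\operatorname{span}\{F_1,\dots,F_q\}.$$

*Then $(s,\omega(s),\omega'(s),\dots,\omega^{(\nu)}(s))\in Z$ for a.e. $s\in E$.*

*Proof.* We work in the space of variables $(s,z,\omega^0,\dots,\omega^\nu)$. A *stage* consists of an open set, $q+1$ smooth functions $h_i$ on it, and integers $d_i$, called orders, such that:

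* $h_i$ does not depend on $\omega^l$ for $l>d_i$;
* the *symbols* $\partial h_i/\partial\omega^{d_i}$ are linearly independent at every point.

The data form a stage with all orders zero.

Given a stage with orders less than $\nu$, number its functions so that $d_1\le\dots\le d_{q+1}$. Put

$$\mathcal Dh_i=\partial_sh_i+\partial_zh_i\,F_0+\sum_{l\le d_i}\partial_{\omega^l}h_i\;\omega^{l+1},\qquad b_i=(\partial_zh_i\,F_1,\dots,\partial_zh_i\,F_q)\in\mathbb R^q .$$

For each $i$ we define a successor stage on the open set where $b_1,\dots,b_{i-1}$ are independent. Let $\sum_{j<i}c_jb_j$ be the orthogonal projection of $b_i$ onto their span. The $c_j$ are smooth and of order at most $d_i$. Replace $h_i$ by

$$\tilde h_i=\mathcal Dh_i-\sum_{j<i}c_j\,\mathcal Dh_j,$$

and give it the order $d_i+1$. Its symbol is that of $h_i$ minus a combination of the other symbols, so the symbols remain independent.

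Suppose that the functions of a stage vanish along the curve on $E$. The derivative of a Lipschitz function vanishes a.e. on its zero set. Hence for a.e. $s\in E$ there is $u\in\mathbb R^q$ with

$$\mathcal Dh_j+\langle b_j,u\rangle=0\quad\text{for all }j.$$

The $q+1$ vectors $b_j$ are dependent. If $i$ is the least index with $b_i\in\operatorname{span}\{b_j:j<i\}$, then $\tilde h_i=0$ at $s$. Thus, up to a null set, $E$ is a finite union of measurable sets, on each of which the functions of one successor stage vanish.

Repeat this $\nu$ times. There are finitely many branches. Along each branch, one of the $q+1$ positions has been replaced at least $d$ times. The first $d+1$ functions to occupy that position have orders $0,\dots,d$ and nonzero symbols, so their differentials are independent.

Their common zero set is therefore a manifold of codimension $d+1$. Its image under the projection that forgets $z\in\mathbb R^d$ is $\sigma$-compact and null. Let $Z$ be the union of these images over all branches. □

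*Proof of Theorem 4.1.* Choose a direction vector for each edge of $U$. Given an extremal, define three sets of times.

* $B_1$: we have $G[t]v=0$ for the direction $v$ of some edge of $M(t)$.
* $B_2$: the equality in (1.4) holds for the directions $v,v'$ of two nonparallel edges of $M(t)$.
* $B_3$: for some $j\ge1$ with $\tau_j\le t$, the equality in (1.5) holds for the direction $v$ of an edge of $M(t)$ and the direction $v'$ of an edge of $M(t-\tau_j)$.

Put $B=B_1\cup B_2\cup B_3$. Let $\mathcal B_N$ be the set of systems having an extremal with $1/N\le\|p(t)\|\le N$ for all $t$ and with $|B|\ge1/N$. We show that $\mathcal B_N$ is closed and has empty interior.

This suffices. The smallest face containing $\bar u(t)$ lies in $M(t)$. So, under (1.4) and (1.5), almost every $t$ with $\dim P_{\bar u(t)}\ge2$ lies in $B_2$, and almost every $t\in S\cap(S+\tau_j)$ lies in $B_3$. Both sets are null for systems outside $\bigcup_N\mathcal B_N$. The last assertion of the theorem follows from Theorem 3.1, Remark 3.4 and Lemma 2.1.

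*Step 1: $\mathcal B_N$ is closed.* Take a convergent sequence in $\mathcal B_N$, with corresponding extremals. Along a subsequence, $x$ and $p$ converge uniformly and $u$ converges weakly\*. The limit is an extremal of the limit system.

There are finitely many edges, and the conditions defining $B$ are closed. So a time that belongs to infinitely many of the sets $B$ belongs to the set $B$ of the limit. By Fatou's lemma, the latter has measure at least $1/N$.

*Step 2: perturbations.* Fix $(g,G)\in\mathcal Z$. Let $\omega=(W,(W_{jl}))$ be a family of $n\times m$ matrices that depend polynomially on $t$, where $0\le j\le k$ and $1\le l\le n$. Put

$$G^\omega(t,X)=G(t,X)+W(t)+\sum_{j,l}W_{jl}(t)\arctan X_{jl}.$$

For fixed $(t,X)$, the map

$$\omega(t)\mapsto\big(G^\omega,\partial_0G^\omega,\dots,\partial_kG^\omega\big)(t,X) \tag{4.2}$$

is an affine bijection. We show that $(g,G^\omega)\notin\mathcal B_N$ for almost every $\omega$ of a suitable fixed degree.

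Suppose that $(g,G^\omega)\in\mathcal B_N$, and take a corresponding extremal. From now on we write $G$ for $G^\omega$. At every $t$ we have the $\dim M(t)$ *basic equations*

$$\langle p(t),G[t]v\rangle=0,$$

where $v$ runs through a fixed basis of the direction space of the face $M(t)$. Let

$$B'=B_1\cup\Big(B\setminus\bigcup_{j\ge1}(B_1+\tau_j)\Big).$$

Then $|B|\le(k+1)|B'|$. At each $t\in B'$ we select one *surplus equation*.

1. If $t\in B_1$, take $\langle e_l,G[t]v\rangle=0$, with a coordinate vector $e_l$ not parallel to $p(t)$. This is possible because $n\ge2$.
2. If $t\in B_2\setminus B_1$, take the equality (1.4). Here $G[t]v'\ne0$.
3. Otherwise take the equality (1.5). Here $G[t-\tau_j]v'\ne0$.

Consider all these equations at finitely many distinct instants, as functions of the values of $\omega$, with $x$ and $p$ frozen. We claim that their differentials are independent. Use the coordinates (4.2) at each instant.

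The basic equations and the equations of type 1 involve only the value $G[t]$ at their own instant. They are independent because $p(t)\neq0$ and $e_l$ is not parallel to $p(t)$. An equation of type 2 or 3 has a nonzero differential with respect to the coordinates $\partial_jG[t]$ at its own instant. No other selected equation involves these coordinates. The claim follows.

*Step 3: truncation.* For an integer $\rho$, consider the finite set of real numbers

$$\Gamma_\rho=\Big\{\sum_{j=1}^km_j\tau_j:\ m_j\in\mathbb Z,\ \sum_j|m_j|\le\rho\Big\}.$$

Since $\#\Gamma_\rho\le(2\rho+1)^k$, we have $\liminf_{\rho\to\infty}\#\Gamma_{\rho+2}/\#\Gamma_\rho=1$. We can therefore fix $\rho$, independently of $\omega$ and of the extremal, such that

$$\frac{\#\Gamma_\rho}{(k+1)N}>(2n+m)\,T\;\#(\Gamma_{\rho+2}\setminus\Gamma_\rho). \tag{4.3}$$

For $s\in\mathbb R$, call *sites* the points $s+\gamma\in(0,T)$ with $\gamma\in\Gamma_{\rho+2}$. A site is *inner* if $\gamma\in\Gamma_\rho$, and *outer* otherwise. Let $z(s)$ collect the values of $x$ and $p$ at all sites, and let $\boldsymbol\omega(s)$ collect those of $\omega$.

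At an inner site, the right-hand sides of (1.3) and (2.5) involve only $z(s)$, $\boldsymbol\omega(s)$, values of the smooth function $\phi_0$, and the controls at the sites. They are affine in these controls. The basic and surplus equations at an inner site involve only $z(s)$, $\boldsymbol\omega(s)$ and $\phi_0$.

We regard the following quantities as free inputs:

* the $\dim M(t)$ affine coordinates of $u(t)$ in $M(t)$, at each inner site $t$;
* the $2n+m$ components of $(x',p',u)$, at each outer site.

As outputs we take the basic and surplus equations at the inner sites. The number of outputs minus the number of inputs is

$$\#\{\gamma\in\Gamma_\rho:s+\gamma\in B'\cap(0,T)\}-(2n+m)\,\#\{\gamma\in\Gamma_{\rho+2}\setminus\Gamma_\rho:s+\gamma\in(0,T)\}.$$

Its integral over $s\in\mathbb R$ equals

$$|B'|\,\#\Gamma_\rho-(2n+m)\,T\,\#(\Gamma_{\rho+2}\setminus\Gamma_\rho),$$

which is positive by (4.3). So the outputs outnumber the inputs on a set of $s$ of positive measure.

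*Step 4: conclusion.* The *type* of $s$ records:

* the positions of the points $s+\gamma$, for $\gamma\in\Gamma_{\rho+2}$, relative to $0$ and $T$;
* the faces $M(t)$ at the inner sites;
* the surplus equations selected at the inner sites.

There are finitely many possible types. We disregard the finitely many $s$ for which some $s+\gamma$ equals $0$ or $T$.

A type with more outputs than inputs determines data as in Lemma 4.2. We keep just one more output than there are inputs, and take for $O$ the open set on which their $\boldsymbol\omega$-gradients are independent. These data, and the resulting null set $Z$, depend only on the type and on the unperturbed system.

By Steps 2 and 3 and Lemma 4.2, if $(g,G^\omega)\in\mathcal B_N$, then for one of these types

$$\big|\{s:(s,\boldsymbol\omega(s),\dots,\boldsymbol\omega^{(\nu)}(s))\in Z\}\big|>0. \tag{4.4}$$

The sites are distinct. By Hermite interpolation, if the degree is large enough, the linear map $\omega\mapsto(\boldsymbol\omega(s),\dots,\boldsymbol\omega^{(\nu)}(s))$ is onto for every type and every $s$. By Fubini's theorem, (4.4) then fails for almost every $\omega$ and all types. In particular, $(g,G^\omega)\notin\mathcal B_N$ for arbitrarily small $\omega$. □

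**Remark 4.3.** Under (4.1), a singular arc has length at most $\tau_1$, and $|S|\le(T+\tau_1)/2$. If $\tau_j=j\tau$ for all $j$, the sets $S,S+\tau,\dots,S+k\tau$ are essentially disjoint, so $|S|\le(T+k\tau)/(k+1)$. Short singular arcs cannot be ruled out in this class, since for $T\le\tau_1$ the system is an ordinary differential equation.

## 5. A generic bang-bang principle

We return to (1.2), with an arbitrary compact set $U$. Let $\iota=(i,j,l)$, where $1\le i\le m$ and $1\le j,l\le n$. For $\theta\in(0,r]$, put

$$b^{\iota,\theta}(\phi,u)=u_i\arctan\big(\phi_j(-\theta)\big)\,e_l .$$

The derivative of this map is a single atom at $\theta$, namely

$$a^{\iota,\theta}(\phi,u)=\frac{u_i}{1+\phi_j(-\theta)^2}\;e_le_j^* .$$

Let $\mathcal Y$ be any Fréchet space that is continuously embedded in $\mathcal X$ and contains all the maps $b^{\iota,\theta}$. Examples are $\mathcal X$ itself, its subspaces of autonomous or of control-affine systems, and their $C^\infty$ counterparts.

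**Theorem 5.1.** *There is a residual set $\mathcal G\subset\mathcal Y$ such that the following holds for every $f\in\mathcal G$ and every Lipschitz history $\phi_0$.*

*(i) If a relaxed process and an adjoint arc satisfy (3.3), then $f[t,\cdot]$ is constant on $\operatorname{supp}\bar\mu_t$ for a.e. $t$ such that $p(t)\ne0$.*

*If in addition $f$ has short memory, then:*

*(ii) $\mathcal R=\mathcal R^{\rm rel}$. In particular $\mathcal R$ is compact, and (1.1) has an ordinary optimal control whenever it is feasible, $\varphi$ is lower semicontinuous and $K$ is closed.*

*(iii) Along every boundary process, $\bar x'(t)$ is an extreme point of $\operatorname{co}f[t,U]$ for a.e. $t$.*

*Proof.* Let $\mathcal K_N\subset\mathcal C$ be the compact set of functions whose norm and Lipschitz constant are at most $N$. Let $\mathcal O_{\iota,N}$ be the set of $f\in\mathcal Y$ for which there exist $\varepsilon>0$ and $\theta\in(0,r]$, with $\theta<1/N$, such that

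$$\sup_{[0,T]\times\mathcal K_N\times U}\big\|\varepsilon^{-1}A_\theta-a^{\iota,\theta}\big\|<\frac1N. \tag{5.1}$$

This set is open, because $A_\theta$ depends continuously on $f$.

It is also dense. Given $f$, use (2.1) to choose $\theta<\min(r,1/N)$ such that $A_\theta$ vanishes on $[0,T]\times\mathcal K_N\times U$. Then $f+\varepsilon b^{\iota,\theta}\in\mathcal O_{\iota,N}$ for every $\varepsilon>0$. We put $\mathcal G=\bigcap_{\iota,N}\mathcal O_{\iota,N}$.

(i) For large $N$ we have $\bar x_t\in\mathcal K_N$ for all $t$. Fix $\iota=(i,j,l)$. Let $V_i(t)$ and $V_j'(t)$ be the variances of $u_i$ and of $f_j[t,u]$ under $\bar\mu_t$.

Let $w_t$ and $w'_t$ be the elements of $\mathcal P_t$ whose densities with respect to $\bar\mu_t$ are these two functions minus their means. Then

$$\int u_i\,dw_t=V_i(t),\qquad f_j[t,w'_t]=V'_j(t).$$

Let $\theta_N$ be given by (5.1), and apply (3.3) with $\tau=\theta_N$, $w=w_t$ and $w'=w'_{t-\theta_N}$. This gives

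$$\frac{|p_l(t)|\,V_i(t)\,V'_j(t-\theta_N)}{1+\bar x_j(t-\theta_N)^2}\le\frac CN\qquad\text{for a.e. }t\in[\theta_N,T],$$

with $C$ independent of $N$. Translations are continuous in $L^1$, so letting $N\to\infty$ yields $p_lV_iV_j'=0$ a.e., for all $i,j,l$.

Let $t$ be such a point with $p(t)\neq0$. Either all the $V_j'(t)$ vanish, or all the $V_i(t)$ vanish and $\bar\mu_t$ is a Dirac mass. In both cases $f[t,\cdot]$ is constant on $\operatorname{supp}\bar\mu_t$.

(ii) Let $(\bar x,\bar\mu)$ be any relaxed process. If it is not a boundary process, then $\bar x(T)\in\operatorname{Int}\mathcal R$.

If it is a boundary process, Theorem 3.1 gives an adjoint arc with $p(T)\ne0$ that satisfies (3.3). By Lemma 2.1 this arc vanishes nowhere. By (i), $\bar x'(t)\in f[t,U]$ a.e., and by Filippov's selection lemma $\bar x$ is an ordinary trajectory.

Hence $\mathcal R^{\rm rel}\subset\mathcal R$. The remaining assertions follow from the compactness of $\mathcal R^{\rm rel}$.

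(iii) For a.e. $t$, select measurably two probability measures $\mu_t,\mu'_t$ on $U$ that maximize $\|f[t,\mu_t]-f[t,\mu'_t]\|$ subject to

$$f[t,\mu_t]+f[t,\mu_t']=2\bar x'(t).$$

The relaxed control $(\mu+\mu')/2$ generates $\bar x$, so it also defines a boundary process. As in (ii), $f[t,\cdot]$ is constant on its support for a.e. $t$. The maximum is therefore zero a.e., which means that $\bar x'(t)$ is extreme. □

**Remark 5.2.** a) Take an affine system, and let $U$ be the set of vertices of a polytope. Then (ii) is a nonlinear bang-bang principle: every point reachable with controls in the polytope is reachable with controls at its vertices.

b) The set $\mathcal G$ contains explicit perturbations of every ordinary differential system. Take $\mathcal Y=\mathcal X$ and

$$f(t,\phi,u)=f^0(t,\phi(0),u)+\sum_{\nu\ge1}\varepsilon_\nu\,b^{\iota_\nu,\theta_\nu}(\phi,u).$$

Suppose that the $\theta_\nu$ are distinct and tend to zero, that the $\varepsilon_\nu>0$ are summable, and that every $\iota$ occurs infinitely often. Then (5.1) holds with left-hand side zero, so $f\in\mathcal G$. Thus an arbitrarily weak and arbitrarily short memory makes the reachable set closed.

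**Remark 5.3.** For Bolza problems with a free endpoint, the short memory condition can be dropped. Let $n\ge2$, let $x_n$ be the accumulated cost, and consider only systems that do not depend on $x_n$. Genericity now refers to this class. The cost is $x_n(T)$ plus a $C^1$ function of the other components.

By Corollary 3.3 and (2.3), every strong local minimizer has an adjoint arc with $p_n\equiv-1$, whatever $r$ is. For such minimizers, the conclusions of Theorem 4.1 and of Theorem 5.1(iii) hold generically. In the setting of Section 5, every relaxed optimal trajectory is then an ordinary one. The proofs change as follows.

In Section 5, use only the indices $j<n$. The argument for (i) shows that $f_1,\dots,f_{n-1}$ are constant on $\operatorname{supp}\bar\mu_t$. By (3.1), so is $f_n$.

In Section 4, omit the terms with $l=n$ from $G^\omega$, and add the requirement $|p_n|\ge1/N$ to the definition of $\mathcal B_N$. A nonzero vector $Gv'$ orthogonal to $p$ has a nonzero component among the first $n-1$. So the equations of types 2 and 3 still have nonzero differentials, and the rest of the proof is unchanged.
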